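# Chi-squared testing of homogeneity when the cells are not known

Claude

*Autonomous unpublished manuscript*

**Key words:** chi-squared test, homogeneity, choice of cells, asymptotic minimaxity, adaptive testing.

**Abstract.** We find the exact asymptotic minimax power for testing homogeneity against alternatives whose chi-squared distance is large for some unknown partition. If the cells are equal and their number is known only up to a factor $1+o(1)$, the necessary sample size is multiplied by

$$\kappa_0=\Big(\int_0^1\Big(\sum_{j\in\mathbb Z}\Big|\frac{\sin\pi u}{\pi(u+j)}\Big|^{4/3}\Big)^3du\Big)^{1/2}\approx 2.65 .$$

The factor remains finite when all partitions into cells of comparable length are allowed, and we identify it. We also find the sharp detection threshold when the order of the number of cells is unknown.

## 1. Introduction

For given cells, the power of chi-squared tests with a growing number of cells is known exactly, both for goodness of fit [4, 16] and for homogeneity [6].

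Let $X_1,\dots,X_n$ and $Y_1,\dots,Y_l$, $l=l_n\asymp n$, be independent samples on $[0,1]$ with densities $f$ and $g$. We test the hypothesis $\mathbb H_0:f=g$. For a partition $P$ into $|P|$ intervals, let $\Pi_P$ be the orthogonal projection onto the functions constant on its cells. The chi-squared statistic is the empirical version of

$$n\sum_{I\in P}\frac1{|I|}\Big(\int_Ih\Big)^2=n\|\Pi_Ph\|^2,\qquad h=f-g .$$

Suppose that $\|f\|^2,\|g\|^2\le B$, and normalize this functional by putting

$$\mu_P(h)=\frac{N\|\Pi_Ph\|^2}{\sqrt{2B|P|}},\qquad N=\frac{nl}{n+l}.$$

Let $P$ consist of $m$ equal cells, where $m\to\infty$ and $m=o(n)$, and let the densities be uniformly $o(\sqrt m)$. By Ermakov [6, Theorem 2.1], the chi-squared test of level $\alpha$ has type II error probability at most

$$\Phi(x_\alpha-b)+o(1)\tag{1.1}$$

on the set $\{\mu_P\ge b\}$. Here $\Phi$ is the standard normal distribution function and $\Phi(x_\alpha)=1-\alpha$. For goodness of fit, the corresponding bound is asymptotically minimax [4].

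The set $\{\mu_P\ge b\}$ depends on the cells, although there is seldom a reason to prefer $m$ cells to $m+1$. In [5, Section 6], on which [6, Section 2.4] rests, alternatives are called inconsistent only when every choice of the number of cells fails. This suggests the following question. *If $\mu_P\ge b$ for some partition $P$ in a given family, how much of (1.1) can be achieved without knowing $P$?*

We answer it for three families, in the whole range $m=o(n^2)$.

- For equal cells whose number lies in $[m,m+d]$, where $d\to\infty$ and $d=o(m)$, the minimax type II error probability tends to $\Phi(x_\alpha-b/\kappa_0)$. The limit does not depend on how fast $d$ grows.
- For all partitions into $m$ cells with lengths between $c_1/m$ and $c_2/m$, which is the family admitted in [6], the limit is $\Phi(x_\alpha-b/\kappa)$. The constant $\kappa$ is the value of a convex extremal problem.
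- If it is only known that $m\le M$, the sharp threshold is $b=\kappa\sqrt{2\log\log M}$, with $\kappa=\kappa_0$ for equal cells.

We also show that the maximum of the chi-squared statistics over the family can fail completely, whatever critical values are used.

The closest earlier results on unknown cells concern rates. Ingster [13] combined chi-squared tests with different numbers of cells and obtained the optimal rate for smooth alternatives; see also [7, 8]. Diakonikolas, Kane and Nikishkin [2] showed that, for goodness of fit in the $\ell_1$ distance, not knowing a partition into intervals costs only an unspecified constant factor. Hall [11] studied chi-squared tests with overlapping cells.

For Gaussian ellipsoids, the $\log\log$ cost of adaptation was discovered by Spokoiny [17] and made sharp by Ingster and Suslina [14, Chapter 7]. Ji and Nussbaum [15] showed that the exact constant is lost when the radius is unknown. In those problems all the competing quadratic forms are diagonal in one basis. The projections $\Pi_P$ do not commute, and this produces the new constants. To our knowledge, the exact problem for unknown cells has not been considered before.

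The letters $c,C$ stand for positive constants that may change from line to line, and $[x]$ is the integer part of $x$. Functions on $[0,1]$ are extended by zero. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $\mathbb L_2(\mathbb R)$, and $\hat h(u)=\int h(x)e^{-2\pi iux}dx$.

## 2. Main results

### 2.1. Setup

Fix $B>1$ and $0<\alpha<1$, and let $D_n\ge B$. Denote by $\Xi_n$ the set of densities $f$ on $[0,1]$ with $\|f\|^2\le B$ and $\sup f\le D_n$. These are the two kinds of a priori restriction used in [6]; we impose them on both densities. For a family $\mathcal P$ of partitions put

$$\Psi_n(\mathcal P,b)=\{(f,g)\in\Xi_n\times\Xi_n:\ \mu_P(f-g)\ge b\ \text{ for some }P\in\mathcal P\}.$$

For a test $K$, possibly randomized, let $\alpha(K)=\sup_{f\in\Xi_n}\mathbf E_{f,f}K$ and $\beta(K,\Psi)=\sup_{(f,g)\in\Psi}\mathbf E_{f,g}(1-K)$. We study

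$$\beta_n(\mathcal P,b)=\inf\{\beta(K,\Psi_n(\mathcal P,b)):\ \alpha(K)\le\alpha\}.$$

Let $J=[c_1,c_2]$, where either $c_1=c_2=1$ or $0<c_1<1<c_2<\infty$. Denote by $\mathcal P(m,J)$ the family of partitions of $[0,1]$ into $m$ intervals $I$ with $m|I|\in J$. For $J=\{1\}$ its only element is the partition $P_m$ into equal cells.

A *$J$-partition* is a partition of $\mathbb R$ into intervals with lengths in $J$. A *$J$-majorant* is an even nonnegative function $a\in\mathbb L_2(\mathbb R)$ such that

$$\|\Pi_Ph\|^2\le\int a(u)|\hat h(u)|^2du\tag{2.1}$$

for all $J$-partitions $P$ and all real $h\in\mathbb L_2(\mathbb R)$. Since $a$ is even, (2.1) then holds for complex $h$ too. We use the same terms for other sets of lengths. Put

$$\kappa(J)=\inf\{\|a\|:\ a\text{ is a }J\text{-majorant}\}.$$

Denote

$$s(u)=\frac{\sin\pi u}{\pi u},\qquad \Sigma(u)=\sum_{j\in\mathbb Z}|s(u+j)|^{4/3},\qquad \kappa_0^2=\int_0^1\Sigma^3(u)\,du .$$

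**Lemma 2.1.** *We have $\kappa(\{1\})=\kappa_0$, and the infimum is attained at $a_0=|s|^{2/3}\Sigma$. For every $J$,*

$$\kappa_0\le\sqrt{c_1}\,\kappa(J)\le\tfrac83\sqrt\pi<4.73 .$$

The identity $\sum_js^2(u+j)=1$ shows that $\kappa_0>1$. The value $2.65$ comes from numerical integration and is not used in the proofs.

Call a majorant *regular* if $a(u)\le C(1+|u|)^{-2/3}$. Put $J^\epsilon=[(1-\epsilon)c_1,(1+\epsilon)c_2]$.

**Lemma 2.2.** *For every $\eta>0$ there are $\epsilon>0$ and a regular $J^\epsilon$-majorant $a$ with $\|a\|\le\kappa(J)+\eta$.*

### 2.2. Test statistics $U_k$

Fix $\epsilon$ and $a$ as in Lemma 2.2. For $k\ge1$ define an even function $A_k$ by $\hat A_k(u)=a(u/k)$. Let $\xi_1,\dots,\xi_{n+l}$ be the pooled sample. Put $\omega_{ij}=1/(n(n-1))$ if $\xi_i,\xi_j$ both belong to the first sample, $\omega_{ij}=1/(l(l-1))$ if both belong to the second, and $\omega_{ij}=-1/(nl)$ otherwise. Define

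$$U_k=\sum_{i\ne j}\omega_{ij}A_k(\xi_i-\xi_j),\qquad V_k^2=2\sum_{i\ne j}\omega_{ij}^2A_k^2(\xi_i-\xi_j).$$

Thus $U_k$ is a kernel two-sample statistic [1, 9] with a special kernel. Denote

$$\gamma_k=\frac N{\|a\|\sqrt{2Bk}},\qquad Z_k=\gamma_kU_k,\qquad\theta_k(h)=\gamma_k\int a(u/k)|\hat h(u)|^2du .$$

**Lemma 2.3.** *Let $f,g\in\Xi_n$, $\theta=\theta_k(f-g)$, $v^2=\gamma_k^2\,\mathbf EV_k^2$ and $\delta=D_n^2/k+k/n^2$. Then*

$$\mathbf EZ_k=\theta,\qquad\mathbf{Var}\,Z_k\le C(1+\theta\sqrt\delta).\tag{2.2}$$

*If $\delta$ is sufficiently small, then $c\le v\le1+C/n$ and*

$$\sup_x|\mathbf P(Z_k-\theta\le x)-\Phi(x/v)|\le C(1+\theta)\delta^{c},\qquad \mathbf E|\gamma_k^2V_k^2-v^2|\le C\delta^c.\tag{2.3}$$

*The constants depend only on $a$, $B$ and the bounds for $n/l$.*

Define the tests $K_{1n}=\mathbf 1\{U_{m_n}>x_\alpha V_{m_n}\}$, where

$$m_n\to\infty,\qquad m_n=o(n^2),\qquad D_n=o(\sqrt{m_n}).\tag{2.4}$$

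**Theorem 2.1.** *Assume (2.4). Let $\mathcal P_n=\{P_m:m_n\le m\le m_n+d_n\}$, where $d_n\to\infty$ and $d_n=o(m_n)$. Then, for every $b>0$,*

$$\beta_n(\mathcal P_n,b)\to\Phi(x_\alpha-b/\kappa_0).$$

**Theorem 2.2.** *Assume (2.4). Let $c_1<1<c_2$ and $\mathcal P_n=\mathcal P(m_n,J)$. Then, for every $b>0$,*

$$\beta_n(\mathcal P_n,b)\to\Phi(x_\alpha-b/\kappa(J)).$$

In both cases, with $J=\{1\}$ in the first, we prove that

$$\alpha(K_{1n})\to\alpha,\qquad\beta(K_{1n},\Psi_n(\mathcal P_n,b))\le\Phi(x_\alpha-b/\|a\|)+o(1).\tag{2.5}$$

So these tests come arbitrarily close to the minimax value. Since $\mu_P$ is proportional to $N$, Theorem 2.1 says that exactly $\kappa_0$ times as many observations are needed to restore the guarantee (1.1).

The constant has the following explanation. Averaging over $m$ equal cells adds up the frequencies $u+jm$, $j\in\mathbb Z$, together with their phases. When $m$ is unknown the phases cannot be used, and the difficulty of detection is governed by the $\mathbb L_4$ norm of the spectrum. The exponent $4/3$ is conjugate to $4$.

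### 2.3. Test statistics $\max Z_k$

Now let the order of the number of cells be unknown as well. Put $z_n=\sqrt{2\log\log M_n}$ and define the tests

$$K_{2n}=\mathbf 1\{Z_k>z_n\text{ for some }k=(1+\epsilon)^j\le M_n,\ j=0,1,\dots\}.$$

**Theorem 2.3.** *Let $D_n$ be constant, $M_n\to\infty$, $M_n=o(n^2)$ and $\mathcal P_n=\bigcup_{m\le M_n}\mathcal P(m,J)$. Then*

$$\beta_n(\mathcal P_n,bz_n)\to\begin{cases}0,&b>\kappa(J),\\ 1-\alpha,&0<b<\kappa(J).\end{cases}$$

*If $b>\|a\|$, both error probabilities of $K_{2n}$ tend to zero.*

### 2.4. Maximum of chi-squared test statistics

Let $\bar r_j,\bar s_j$ be the relative frequencies of the two samples in the cells of $P_m$. The standardized statistic of [6] is

$$S_m=\frac{nm\sum_j(\bar r_j-\bar s_j)^2-m(1+n/l)}{\big(2m^2\sum_j(\bar r_j+n\bar s_j/l)^2\big)^{1/2}}.$$

The obvious procedure in the setting of Theorem 2.1 is

$$K_{3n}=\mathbf 1\{S_m>x_{nm}\text{ for some }m\in[m_n,m_n+d_n]\},$$

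with arbitrary nonrandom critical values $x_{nm}$. It need not even be uniformly consistent in the sense of [6].

**Theorem 2.4.** *In the setting of Theorem 2.1, let $m_n=o(n^{2/7})$ and $\alpha(K_{3n})\le\alpha$. Then, for every $b>0$,*

$$\liminf_{n\to\infty}\beta(K_{3n},\Psi_n(\mathcal P_n,b))\ge1-\alpha .$$

This theorem does not concern procedures that also use much finer partitions, such as those of [2, 13].

## 3. Proof of Theorems

### 3.1. Computation of majorants

*Proof of Lemma 2.1.* A change of variable shows that

$$\text{if }a\text{ is a }J\text{-majorant, then }a(t\,\cdot)\text{ is a }tJ\text{-majorant, of norm }t^{-1/2}\|a\|.\tag{3.1}$$

Further, if $a>0$ almost everywhere, then (2.1) follows from

$$\int|\hat\phi|^2/a\le\|\phi\|^2\quad\text{for all }\phi=\Pi_P\phi.\tag{3.2}$$

Indeed, for $\phi=\Pi_Ph$ the Cauchy–Schwarz inequality gives $\|\phi\|^2=\langle h,\phi\rangle\le(\int a|\hat h|^2)^{1/2}\|\phi\|$.

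Let $J=\{1\}$. By translation we may assume that the cells are centered at the integers. If $\phi=\Pi_P\phi$, then $\hat\phi=sp$, where $p$ has period 1 and $\int_0^1|p|^2=\|\phi\|^2$. Hence

$$\int\frac{|\hat\phi|^2}{a_0}=\int\frac{|s|^{4/3}}{\Sigma}|p|^2=\|\phi\|^2,\qquad\|a_0\|^2=\int|s|^{4/3}\Sigma^2=\kappa_0^2 .$$

So $a_0$ is a majorant of norm $\kappa_0$.

Conversely, define $h_R$ by $\hat h_R=\operatorname{sgn}(s)\sqrt{a_0}\,\mathbf 1_{[-R,R]}$. The integrals of $h_R$ over the cells are the Fourier coefficients of $\sum_j(s\hat h_R)(u+j)$. This sum increases to $\Sigma^{3/2}$ as $R\to\infty$. Therefore every majorant $a$ satisfies

$$\kappa_0^2=\lim_{R\to\infty}\|\Pi_Ph_R\|^2\le\int aa_0\le\|a\|\kappa_0 .$$

Thus $\kappa(\{1\})=\kappa_0$. By (3.1), $\kappa(J)\ge\kappa(\{c_1\})=\kappa_0/\sqrt{c_1}$.

Now let all cells have length at least 1, and let $\phi$ take the values $\phi_j$ on them. For $0<t\le1$ we have $\|\phi(\cdot+t)-\phi\|^2=t\sum(\phi_{j+1}-\phi_j)^2$. Hence, for all $t>0$,

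$$\|\phi(\cdot+t)-\phi\|^2\le4\min(t,1)\|\phi\|^2 .$$

Integrating against $t^{-5/3}dt$ and using Plancherel's identity, we get

$$\tfrac32(2\pi)^{2/3}\,\Gamma(\tfrac13)\int|u|^{2/3}|\hat\phi|^2\le18\|\phi\|^2 .$$

The constant on the left exceeds $13.5$, so $\int|u|^{2/3}|\hat\phi|^2\le\frac43\|\phi\|^2$. Consequently (3.2) holds for

$$w(u)=\frac{16}{4+9|u|^{2/3}},\qquad\|w\|^2=\frac{64\pi}9 .\tag{3.3}$$

The upper bound now follows from (3.1). ∎

### 3.2. Perturbation of cells

*Proof of Lemma 2.2.* Take a $J$-majorant $a$ with $\|a\|\le\kappa(J)+\eta$. By (3.1) and (3.3), $w_1(u)=w(c_1u/2)$ is a majorant for all lengths not less than $c_1/2$. Choose $R$ such that $(1+\eta^{-1})\|w_1\mathbf 1_{\{|u|>R\}}\|\le\eta$.

First we make $a$ smooth. On each cell of a $J$-partition $P$, the function $e^{2\pi iyx}$ is within $2\pi c_2|y|$ of a constant of modulus one. Therefore

$$\|\Pi_Ph\|\le\|\Pi_P(he^{2\pi iy\,\cdot})\|+2\pi c_2|y|\,\|h\|,$$

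and

$$\|\Pi_Ph\|^2\le(1+\eta)\int a(u+y)|\hat h(u)|^2du+(1+\eta^{-1})(2\pi c_2y)^2\|h\|^2 .$$

Average over $y$ with a smooth even probability density $\varrho$ of sufficiently small support. We obtain (2.1) with the smooth bounded function

$$a_1=(1+\eta)\,a*\varrho+\eta(2R)^{-1/2}$$

in place of $a$. For $\phi=\Pi_P\phi$ and $\hat h=\hat\phi/a_1$ this gives

$$\int|\hat\phi|^2/a_1=\langle\Pi_Ph,\phi\rangle\le\Big(\int|\hat\phi|^2/a_1\Big)^{1/2}\|\phi\| .$$

So $a_1$ satisfies (3.2) for $J$-partitions.

Next we move the cells. Take an even Schwartz function $\chi$ with $\mathbf 1_{[-R,R]}/a_1\le\hat\chi\le1/a_1$, and let $\epsilon\le1/2$. Every $J^\epsilon$-partition $P'$ is the image of a $J$-partition $P$ under a continuous piecewise linear map $T$ with slopes in $[1-\epsilon,1+\epsilon]$. We have

$$|\chi(Tx-Ty)T'(x)T'(y)-\chi(x-y)|\le C\epsilon(1+|x-y|)^{-2},$$

where $C$ depends only on $\chi$. Let $\phi_1=\Pi_{P'}\phi_1$ be real, and put $\phi=\phi_1\circ T$. A change of variables and Young's inequality give, for small $\epsilon$,

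$$\int_{-R}^R\frac{|\hat\phi_1|^2}{a_1}\le\iint\chi(x-y)\phi_1(x)\phi_1(y)\,dx\,dy\le\int\hat\chi|\hat\phi|^2+C\epsilon\|\phi\|^2\le(1+\eta)\|\phi_1\|^2 .$$

As after (3.2), it follows that $\|\Pi_{P'}h\|^2\le(1+\eta)\int a_1|\hat h|^2$ whenever $\hat h$ vanishes outside $[-R,R]$.

Splitting a general $h$ into frequencies inside and outside $[-R,R]$, we see that

$$(1+\eta)^2a_1\mathbf 1_{\{|u|\le R\}}+(1+\eta^{-1})w_1\mathbf 1_{\{|u|>R\}}$$

is a regular $J^\epsilon$-majorant. Its norm is at most $\kappa(J)+O(\eta)$, and $\eta$ is arbitrary. ∎

### 3.3. Asymptotic normality of $U_k$ and consistency of the variance estimator

We follow the martingale method of Hall [10] and use the inequality of Heyde and Brown [12]. It states that, for martingale differences $\Delta_j$ with $\mathcal V=\sum_j\mathbf E[\Delta_j^2\mid\mathcal F_{j-1}]$ and $\mathbf E\mathcal V=1$,

$$\sup_x\Big|\mathbf P\Big(\sum_j\Delta_j\le x\Big)-\Phi(x)\Big|\le C\Big(\sum_j\mathbf E\Delta_j^4+\mathbf{Var}\,\mathcal V\Big)^{1/5}.\tag{3.4}$$

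*Proof of Lemma 2.3.* Write $D=D_n$ and $h=f-g$, and let $p,q\in\{f,g\}$. Note that $D/n\le\delta$. For every $A\in\mathbb L_2$, Young's inequality gives

$$\iint A^2(x-y)p(x)q(y)\,dx\,dy\le B\|A\|^2.\tag{3.5}$$

Since $\|A_k\|^2=k\|a\|^2$, we get $v^2\le N^2\sum_{i\ne j}\omega_{ij}^2=1+O(1/n)$.

The function $a*a$ is continuous, nonnegative and positive at zero. Also $|\hat f(u)|\ge2^{-1/2}$ for $|u|\le1/4$. Hence, for large $k$,

$$\iint A_k^2(x-y)f(x)f(y)\,dx\,dy=k\int(a*a)(u/k)|\hat f(u)|^2du\ge ck .$$

Thus $v\ge c$ for small $\delta$.

Hoeffding's decomposition is $Z_k=\theta+W_1+W_2$, with a linear part $W_1$ and a degenerate part $W_2$. For the linear part,

$$\mathbf EW_1^2\le4\gamma_k^2N^{-1}D\|A_k*h\|^2\le CD\theta/\sqrt k\le C\theta\sqrt\delta .$$

Centering the kernel in both variables lowers its second moment by at most $\int(A_k*q)^2p+\int(A_k*p)^2q\le CD$. So $v^2-C\delta\le\mathbf EW_2^2\le v^2$. This proves (2.2).

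Define $A$ by $\hat A(u)=a(u/k)\mathbf 1_{\{|u|\le k/\delta\}}$, and let $W$ be $W_2$ with $A$ in place of $A_k$. By regularity, $\|A_k-A\|^2\le Ck\delta^{1/3}$. Hence (3.5) gives $\mathbf E(W_2-W)^2\le C\delta^{1/3}$. The kernel $A(x-y)$ satisfies

$$|A|\le Ck\delta^{-1/3},\quad\iint A^2pq\le Ck,\quad\sup_x\int A^2q\,dy\le CDk,\quad\|A\|_{\mathbb L_2(q)\to\mathbb L_2(p)}\le CD.\tag{3.6}$$

Centering preserves these bounds up to constants.

Write $W=\sum_j\Delta_j$ with $\Delta_j=\sum_{i<j}H_{ij}$. Here $H_{ij}$ is the centered kernel at $(\xi_i,\xi_j)$, multiplied by $2\gamma_k\omega_{ij}=O(n^{-1}k^{-1/2})$. Given $\xi_j$, the terms of $\Delta_j$ are independent and centered. By (3.6),

$$\sum_j\mathbf E\Delta_j^4\le\sum_{i<j}\mathbf EH_{ij}^4+6\sum_{i<i'<j}\mathbf EH_{ij}^2H_{i'j}^2\le C\Big(\frac{k\delta^{-2/3}}{n^2}+\frac Dn\Big)\le C\delta^{1/3}.$$

Further, $\mathcal V=\sum_iG_i+2\sum_{i<i'}G_{ii'}$, where

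$$G_i=\sum_{j>i}\mathbf E[H_{ij}^2\mid\xi_i],\qquad G_{ii'}=\sum_{j>i'}\mathbf E[H_{ij}H_{i'j}\mid\xi_i,\xi_{i'}].$$

All these terms are uncorrelated. We have $0\le G_i\le CD/n$ and $\mathbf EG_i\le C/n$. The Hilbert–Schmidt norm of a product is at most the operator norm of one factor times the Hilbert–Schmidt norm of the other, so $\mathbf EG_{ii'}^2\le CD^2/(n^2k)$. Therefore $\mathbf{Var}\,\mathcal V\le C\delta$.

Apply (3.4) to $W$ after normalization, noting that $|\mathbf EW^2-v^2|\le C\delta^{1/6}$. Adding a variable with second moment $y$ increases the Kolmogorov distance to the normal law by at most $Cy^{1/3}$. Adding $W_2-W$ and $W_1$, we obtain the first bound in (2.3).

Finally, by (3.5), replacing $A_k$ by $A$ changes $\gamma_k^2V_k^2$ by at most $C\delta^{1/6}$ in $\mathbb L_1$. After this replacement its variance is at most

$$Cn^{-4}k^{-2}\big(n^2k^3\delta^{-2/3}+n^3Dk^2\big)\le C\delta^{1/3},$$

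by (3.6). This gives the second bound. ∎

### 3.4. Upper bounds

Let $P\in\mathcal P(m,J)$ and $k\le m\le(1+\epsilon)k$. Extend $P$ to $\mathbb R$ by cells of length $1/k$. All lengths then lie in $k^{-1}J^\epsilon$, and (3.1) gives

$$\theta_k(h)\ge\gamma_k\|\Pi_Ph\|^2\ge\mu_P(h)/\|a\|.\tag{3.7}$$

In Theorems 2.1 and 2.2 take $k=m_n$, so that $\delta\to0$. Use (2.3) when $\theta\le\delta^{-c/2}$, and Chebyshev's inequality with (2.2) otherwise. We get

$$\mathbf E_{f,g}(1-K_{1n})=\Phi(x_\alpha-\theta/v)+o(1)$$

uniformly on $\Xi_n\times\Xi_n$. Together with (3.7) and $v\le1+o(1)$, this proves (2.5). Apply (2.5) at a level $\alpha'<\alpha$, and then let $\alpha'\uparrow\alpha$ and $\|a\|\to\kappa(J)$. For every $\alpha$ we obtain

$$\limsup\beta_n(\mathcal P_n,b)\le\Phi(x_\alpha-b/\kappa(J)).\tag{3.8}$$

In Theorem 2.3 fix a large $j_0$. Under the hypothesis, use (2.2) for $j<j_0$ and (2.3) for $j\ge j_0$. The error terms in (2.3) are dominated by two geometric series. Hence

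$$\alpha(K_{2n})\le\frac{Cj_0}{z_n^2}+C\log M_n\cdot\Phi\Big(-\frac{z_n}{1+C/n}\Big)+C(1+\epsilon)^{-cj_0}+C\Big(\frac{M_n}{n^2}\Big)^c .$$

The second term is $O(1/z_n)$. Letting $n\to\infty$ and then $j_0\to\infty$, we get $\alpha(K_{2n})\to0$.

For every alternative, (3.7) provides a point $k$ of the grid with $\theta_k\ge bz_n/\|a\|$. If $b>\|a\|$, then (2.2) gives $\mathbf P(Z_k\le z_n)\le C/z_n\to0$.

### 3.5. Least favorable alternatives

Let $\mathcal D$ be the set of smooth real functions with compact support and zero integral. The next lemma is the dual form of the definition of $\kappa(J)$. Its proof uses the minimal norm argument familiar from Gaussian signal detection [3, 14].

**Lemma 3.1.** *Let $0<\kappa'<\kappa(J)$. There are an integer $L$, a partition $P^0$ of $[0,L]$ into $L$ cells, and functions $\psi_1,\dots,\psi_r\in\mathcal D$ supported in disjoint unions of cells, such that*

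$$\Big\|\sum_i|\hat\psi_i|^2\Big\|=1,\qquad\sum_i\|\Pi_{P^0}\psi_i\|^2>\kappa'.\tag{3.9}$$

*The lengths of the cells equal 1 if $J=\{1\}$, and lie in the interior of $J$ otherwise.*

*Proof.* Put $Q(\psi)=\sup_P\|\Pi_P\psi\|^2$, where $P$ runs over $J$-partitions. Then $Q^{1/2}$ is a seminorm bounded by $\|\cdot\|$. Let $\mathcal C$ be the closed convex hull in $\mathbb L_2$ of

$$\{|\hat\psi|^2:\ \psi\in\mathcal D,\ Q(\psi)=1\}.$$

Any majorant has inner product at least 1 with every element of $\mathcal C$. So the element $y_*\in\mathcal C$ of least norm is nonzero. It satisfies $\langle y_*,y\rangle\ge\|y_*\|^2$ for all $y\in\mathcal C$. Therefore $a_*=y_*/\|y_*\|^2$ satisfies $Q(\psi)\le\int a_*|\hat\psi|^2$ on $\mathcal D$.

Both sides of this inequality are continuous in the norm $\|\hat\psi\|_{\mathbb L_2}+\|\hat\psi\|_{\mathbb L_4}$. The set $\mathcal D$ is dense among the real functions for which this norm is finite: first approximate the transform by a smooth function with compact support away from zero, then cut off in $x$ and correct the integral. For a general real $h\in\mathbb L_2$, apply the inequality to the function with transform $\hat h\mathbf 1_{\{|\hat h|\le R\}}$ and let $R\to\infty$. Thus $a_*$ is a majorant, and $\|y_*\|\le1/\kappa(J)$.

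It follows that some finite convex combination $y=\sum t_i|\hat\psi_i|^2$ with $Q(\psi_i)=1$ has $\|y\|<1/\kappa'$. Multiplying $\psi_i$ by $(t_i/\|y\|)^{1/2}$, we obtain the first relation in (3.9) and $\sum Q(\psi_i)>\kappa'$.

For each $i$ take a partition that nearly attains $Q(\psi_i)$, and keep finitely many consecutive cells covering a neighborhood of the support of $\psi_i$. If $J\ne\{1\}$, move their endpoints slightly so that the lengths are interior to $J$. Translate these groups of cells, together with the functions, so that they lie side by side starting at 0. This does not change $|\hat\psi_i|$.

We now have $L_0$ cells of total length $L_1$. For a large integer $L$, add $L-L_0$ cells of length $(L-L_1)/(L-L_0)$. ∎

Fix these objects and $\tau\in(1/B,1)$. Put $f_0=\tau^{-1}\mathbf 1_{[0,\tau]}$ and $q_m=[\tau m/L]$. For independent symmetric signs $\zeta_{\nu i}$ define

$$h(x)=\sigma_m\sum_{\nu=0}^{q_m-1}\sum_{i=1}^r\zeta_{\nu i}\sqrt m\,\psi_i(mx-L\nu),\qquad N\sigma_m^2=\frac{b\sqrt{2Bm}}{\kappa'q_m},\tag{3.10}$$

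$$f=f_0+\frac Nnh,\qquad g=f_0-\frac Nlh .$$

In the rest of this subsection $b$ may depend on $n$, provided that $m\to\infty$, $b^2/m\to0$ and $b\sqrt m/n\to0$.

The function $h=f-g$ is supported in $[0,\tau]$, has zero integral, and satisfies

$$\sup h^2\le Cb\sqrt m/n\to0.\tag{3.11}$$

Since $1/\tau<B$, we have $f,g\in\Xi_n$ for large $n$.

Cover $[0,Lq_m/m]$ by $q_m$ copies of $P^0$ contracted by the factor $m$, and divide the rest of $[0,1]$ into cells of length $1/m$. This gives $P\in\mathcal P(m,J)$ with $\|\Pi_Ph\|^2\ge\sigma_m^2q_m\kappa'$, that is,

$$\mu_P(h)\ge b.\tag{3.12}$$

Theorem 2.2 requires exactly $m_n$ cells, and there we shall have $m_n\le m=m_n(1+o(1))$. In that case divide the rest of $[0,1]$ into $m_n-Lq_m$ equal cells instead. Their length is $(1+o(1))/m_n$, and the lengths in $P^0$ are interior to $J$. So $P\in\mathcal P(m_n,J)$ for large $n$, and (3.12) still holds.

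Let $\mathbf E_0$ refer to $f=g=f_0$, and let $\Lambda_h$ be the likelihood ratio of the alternative (3.10). For two such alternatives,

$$\mathbf E_0\Lambda_h\Lambda_{h'}=\Big(1+\frac{\tau N^2}{n^2}\langle h,h'\rangle\Big)^n\Big(1+\frac{\tau N^2}{l^2}\langle h,h'\rangle\Big)^l\le e^{\tau N\langle h,h'\rangle}.\tag{3.13}$$

**Lemma 3.2.** *Let $h,h'$ be given by (3.10) with integers $m\le m'$ and independent signs. Then, for $\lambda=1,2$ and large $n$,*

$$\log\mathbf Ee^{\lambda\tau N\langle h,h'\rangle}\le Cb^2\sqrt{m/m'}.\tag{3.14}$$

*If $m'/m\to1$ and $m'-m\to\infty$, then*

$$\log\mathbf Ee^{\tau N\langle h,h'\rangle}\le(1+o(1))\,\tau Bb^2/\kappa'^2.\tag{3.15}$$

*Proof.* Write $\tau N\langle h,h'\rangle=\zeta^{\top}G\zeta'$. The functions in the sum (3.10) are orthogonal and have bounded norms. So the operator norm of $G$ is at most $CN\sigma_m\sigma_{m'}\le Cb/\sqrt m\to0$.

Since $\cosh x\le e^{x^2/2}$, replacing the signs by standard normal variables can only increase the exponential moment. Hence

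$$\log\mathbf Ee^{\lambda\zeta^\top G\zeta'}\le-\tfrac12\log\det(I-\lambda^2G^\top G)=\tfrac12\lambda^2(1+o(1))\operatorname{tr}G^\top G .$$

Put $\rho=m'/m$ and

$$\Omega(\rho,z)=\rho\sum_{i,j}\sum_{\nu'\in\mathbb Z}\Big(\int\psi_i(y)\,\psi_j(\rho y+L(z-\nu'))\,dy\Big)^2 .$$

The substitution $y=mx-L\nu$ in the entries of $G$ gives

$$\tfrac12\operatorname{tr}G^\top G\le(1+o(1))\frac{\tau Bb^2}{\kappa'^2}\sqrt{\frac m{m'}}\cdot\frac L{q_m}\sum_{\nu=0}^{q_m-1}\Omega(\rho,\rho\nu).$$

Each integral in $\Omega$ is $O(1/\rho)$, and only $O(\rho)$ of them are nonzero. Thus $\Omega\le C$, which proves (3.14).

The function $\Omega$ is continuous and has period 1 in $z$, so $\Omega(\rho,\rho\nu)=\Omega(\rho,(\rho-1)\nu)$. Under the assumptions of (3.15), the points $(\rho-1)\nu$ have spacing $\rho-1\to0$. They fill an interval of length $q_m(\rho-1)\asymp m'-m\to\infty$. Therefore

$$\frac L{q_m}\sum_\nu\Omega(\rho,\rho\nu)\to L\int_0^1\Omega(1,z)\,dz=\sum_{i,j}\int|\hat\psi_i|^2|\hat\psi_j|^2=1,$$

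by Plancherel's identity and (3.9). ∎

### 3.6. Lower bounds in Theorems 2.1 and 2.2

Choose $m$ uniformly among the integers of $[m_n,m_n+d_n]$, with $d_n=[\sqrt{m_n}]$ in Theorem 2.2. Then choose $h$ by (3.10). By (3.12), this prior is supported on $\Psi_n(\mathcal P_n,b)$. Let $\bar\Lambda_n$ be the average of $\Lambda_h$ over the prior.

Two independent draws satisfy $|m-m'|>\sqrt{d_n}$ with probability tending to one. Use (3.15) for these pairs and (3.14) for the others. By (3.13),

$$\limsup\mathbf E_0\bar\Lambda_n^2\le\exp(\tau Bb^2/\kappa'^2).$$

Now let $\tau\downarrow1/B$ and $\kappa'\uparrow\kappa(J)$ sufficiently slowly with $n$. We obtain null densities in $\Xi_n$ and priors on $\Psi_n(\mathcal P_n,b)$ for which

$$\limsup\mathbf E_0\bar\Lambda_n^2\le e^{t^2},\qquad t=b/\kappa(J).\tag{3.16}$$

We show that (3.16) and the upper bound together determine the power. Let $\Lambda=\exp(t\xi-t^2/2)$, where $\xi$ is standard normal. For $y>0$ put

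$$\varphi_n(y)=\mathbf E_0(\bar\Lambda_n-y)_+,\qquad\varphi(y)=\mathbf E(\Lambda-y)_+ .$$

Every test $K$ satisfies

$$\mathbf E_0\bar\Lambda_nK-y\,\mathbf E_0K\le\varphi_n(y).\tag{3.17}$$

Since (3.8) holds at all levels, this gives

$$\liminf\varphi_n(y)\ge\sup_{0<\alpha'<1}\{1-\Phi(x_{\alpha'}-t)-y\alpha'\}=\varphi(y).$$

By dominated convergence, $\int_0^\infty(\varphi-\varphi_n)_+\to0$. On the other hand, (3.16) gives

$$\int_0^\infty\varphi_n=\tfrac12\mathbf E_0\bar\Lambda_n^2\le\int_0^\infty\varphi+o(1).$$

Hence $\varphi_n\to\varphi$ in $\mathbb L_1$. All these functions are 1-Lipschitz, so the convergence is also pointwise.

Take $y=\exp(tx_\alpha-t^2/2)$ in (3.17). The average power of any test of level $\alpha$ is then at most

$$\varphi(y)+y\alpha+o(1)=1-\Phi(x_\alpha-t)+o(1).$$

Together with (3.8) and Lemma 2.1, this proves both theorems. ∎

### 3.7. Lower bound in Theorem 2.3

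We use a mixture over scales with a truncated second moment, as in [14, Chapter 7].

Write $M=M_n$, $\ell=\log M$, $\kappa=\kappa(J)$ and $t=bz_n/\kappa$. Choose $\eta\in(0,1/3)$ with $(1+10\eta)b^2<\kappa^2$. Then fix $\tau$, $\kappa'$ and the majorant of Lemma 2.2 so that

$$\tau B/\kappa'^2\le(1+\eta)/\kappa^2,\qquad\|a\|\le\kappa/(1-\eta).$$

Put $k_j=[\ell^j\sqrt M]$ for $1\le j\le j_n=[\ell/(3\log\ell)]$. Then $\sqrt M\le k_j\le M^{5/6}$, so $\delta\le CM^{-1/6}$ at all these scales.

The prior $\pi_j$ chooses an integer $m$ uniformly in $[k_j,k_j+\sqrt{k_j}]$, and then chooses $h$ by (3.10) with $bz_n$ in place of $b$. It is supported on $\Psi_n(\mathcal P_n,bz_n)$.

Fix $j$ and write $k=k_j$, $\theta=\theta_k$. All estimates below are uniform in $j$. By (3.7), (3.11) and (3.12),

$$(1-\eta)t\le\theta(h)\le Ct .$$

Define

$$\tilde\Lambda_j=\int\Lambda_h\mathbf 1\{Z_k\le\theta(h)+\eta t\}\,\pi_j(dh).$$

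By (2.2), $\mathbf E_0\tilde\Lambda_j\to1$.

Let $h,h'$ be independent draws from $\pi_j$, with densities $(f,g)$ and $(f',g')$. Let $\mathbf P^*$ be the law of two samples whose densities $f^*,g^*$ on $[0,\tau]$ are proportional to $ff'$ and $gg'$. By (3.13),

$$\mathbf E_0\tilde\Lambda_j^2\le\mathbf E\big[e^{\tau N\langle h,h'\rangle}\,\mathbf P^*(Z_k\le\theta(h)+\eta t)\big].\tag{3.18}$$

By (3.11), $f^*,g^*\in\Xi_n$ and $f^*-g^*=h+h'+e$, where $\sup|e|\le Ct\sqrt k/n$. Hence $\theta(e)\le Ct^2\sqrt k/n\le M^{-c}$.

The cross term $\gamma_k\langle A_k*h,h'\rangle$ is a bilinear form in the signs. Its matrix has dimension $O(k)$ and operator norm at most $C\gamma_k\sigma_m\sigma_{m'}\le Ct/k$. So its second moment is at most $Ct^2/k$.

Call the pair $h,h'$ exceptional if this cross term exceeds 1 in absolute value, or if $|m-m'|\le k^{1/4}$. Exceptional pairs have probability at most $M^{-c}$. By the Cauchy–Schwarz inequality and (3.14), they contribute at most $e^{Ct^2}M^{-c}=o(1)$ to (3.18).

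For the other pairs, since $\theta^{1/2}$ is a seminorm,

$$\theta(h)+(1-\eta)t-3\le\theta(f^*-g^*)\le Ct .$$

Lemma 2.3 then gives

$$\mathbf P^*(Z_k\le\theta(h)+\eta t)\le\Phi(-(1-3\eta)t)+M^{-c}\le e^{-(1-3\eta)^2t^2/2}.$$

By (3.15), the expectation of $e^{\tau N\langle h,h'\rangle}$ over these pairs is at most $e^{(1+2\eta)t^2}$. Therefore

$$\mathbf E_0\tilde\Lambda_j^2\le e^{(1+10\eta)t^2/2}+o(1)=\ell^{(1+10\eta)b^2/\kappa^2}+o(1)=o(j_n).$$

For $i\ne j$, (3.13) and (3.14) give $\mathbf E_0\tilde\Lambda_i\tilde\Lambda_j\le\exp(Ct^2/\sqrt\ell)=1+o(1)$. Thus $j_n^{-1}\sum_j\tilde\Lambda_j\to1$ in mean square.

The likelihood ratio of the prior $j_n^{-1}\sum_j\pi_j$ dominates this average and has mean 1. So it tends to 1 in $\mathbb L_1$, and every test of level $\alpha$ has average power at most $\alpha+o(1)$. The constant test $K=\alpha$ attains this value. ∎

### 3.8. Analysis of the tests $K_{3n}$

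*Proof of Theorem 2.4.* Let $\Pi_m(x,y)$ be the kernel of $\Pi_{P_m}$. It equals $m$ if $x,y$ lie in the same cell and 0 otherwise. Put $e_i=1/n$ for the first sample and $e_i=-1/l$ for the second. The numerator of $S_m$ is

$$n\sum_{i\ne j}e_ie_j\Pi_m(\xi_i,\xi_j).\tag{3.19}$$

The denominator is always at least $\sqrt{2m}\,n/N$. Under $f=g=1$ it is equivalent to this bound in probability, because $m=o(n)$.

Let $m<m'$ lie in $[m_n,m_n+d_n]$. The point $j/m$ divides a cell of $P_{m'}$ in the ratio $u_j:(1-u_j)$, where $u_j$ is the fractional part of $jm'/m$. Different points fall in different cells. The numbers $u_j$, $0\le j<m$, are equidistributed on a grid of step $\gcd(m,m')/m\le d_n/m_n\to0$. Hence

$$\iint\Pi_m\Pi_{m'}=\frac m{m'}\Big(m'-\sum_j2u_j(1-u_j)\Big)=\big(\tfrac23+o(1)\big)m .$$

Fix $r$ and let $f=g=1$. Every fixed linear combination of $\Pi_{m_n+1},\dots,\Pi_{m_n+r}$ satisfies (3.6) with $k=m_n$ and $D=1$. The martingale estimates of Section 3.3 used only (3.6) and the order of the weights. So $(S_{m_n+1},\dots,S_{m_n+r})$ converges in law to a centered normal vector with unit variances and all correlations equal to $2/3$.

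The maximum of such a vector tends to infinity in probability as $r\to\infty$. Since $\alpha(K_{3n})\le\alpha<1$, it follows that $\max_mx_{nm}\to\infty$.

Choose $m$ with the largest critical value. Put $y=1/(4m^2)$, $g=1$ and $f=1+h$, where

$$h=\lambda\big(\mathbf 1_{[1/m-y,\,1/m)}-\mathbf 1_{[1/m,\,1/m+y)}\big)$$

and $\lambda$ is determined by $\mu_{P_m}(h)=b$. Then $\lambda^2\asymp m^{7/2}/n\to0$, so $(f,g)\in\Psi_n(\mathcal P_n,b)$ for large $n$.

For every other $m'$ in the range, the support of $h$ lies in a single cell of $P_{m'}$. Thus the statistics $S_{m'}$, $m'\ne m$, have exactly the same joint law as under $f=g=1$.

By Hoeffding's decomposition, (3.19) has mean $O(\sqrt m)$ and variance $O(m)$ under this alternative. So $S_m$ is bounded in probability, while $x_{nm}\to\infty$. The power of $K_{3n}$ is therefore at most $\alpha+o(1)$. ∎
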